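# Stability of reciprocity with finite payoff memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of direct reciprocity usually let individuals imitate each other on the basis of expected payoffs. Recent work suggests that a few remembered payoffs do almost as well, but its stability analysis tests cooperators against unconditional defectors only. Here we admit arbitrary mutants. We consider an infinite population that plays a repeated donation game with benefit $b$, cost $c$ and continuation probability $\delta$. Individuals remember the last $m$ rounds of $n$ games.

Under strong selection and without errors, longer memory does not lead back to the classical theory. For $b>2c$, full cooperation can be stable if and only if $\delta\ge 1/2$, whatever the values of $m$ and $n$. The stable generosity of Generous Tit-for-Tat is always below one half. As games and remembered sequences become long, its maximum converges to the solution of a gambling problem, which is strictly below the classical value $1-c/b$.

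Noise allows memory to restore the classical threshold for cooperation. For fixed $m$, $c/b<\delta<1/2$, selection strength $\beta$ and a small error rate $\varepsilon$, remembering on the order of $\min(\beta,1/\varepsilon)$ games is necessary and sufficient for stable cooperation at rate $1-O(\varepsilon)$.

## 1 Introduction

Direct reciprocity explains cooperation by the prospect of future encounters [1,2]. For the donation game, the theory makes two basic predictions. Cooperation can be stable when the continuation probability satisfies $\delta\ge c/b$ [3,4]. Moreover, a reciprocator can afford to forgive a defection with probability up to $1-c/(\delta b)$ [5–7]. Both predictions rest on expected payoffs, which a social learner does not observe.

Glynatsi, McAvoy and Hilbe [8] therefore introduced a model in which learners compare the payoffs realized in their most recent rounds. They determined when Generous Tit-for-Tat (GTFT) resists an unconditional defector (ALLD) under strong selection. With one remembered payoff, this requires $\delta>1/2$ and a generosity below $1/2$. For $b>2c$, remembering a second game lowers the first bound to about $0.293$. In long games, it raises the second to about $0.707$. Together with their simulations, these results suggest that the classical theory is approached quickly as memory grows.

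With expected payoffs, ALLD is a sufficient test: if it cannot exploit GTFT, no strategy can. With remembered payoffs, this need not hold. A mutant now spreads if it is ahead in most comparisons, even if it is far behind in the others. It may therefore profit from defecting rarely, or from returning to cooperation as soon as it is ahead. We ask how much payoff memory reciprocity needs to withstand all mutants.

Under strong selection and without errors, we find that remembering more partners never stabilizes a fully cooperative strategy. For $b>2c$, the critical continuation probability is exactly one half at every memory size. Remembering more rounds does permit some generosity, but only up to a limit below the classical one, which we compute. We then add errors and finite selection. For a fixed number of remembered rounds, we determine up to constant factors how many games must be remembered to sustain cooperation when $c/b<\delta<1/2$.

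## 2 Model and Methods

We use the model of Ref. [8] in the limit of large populations, with arbitrary strategies and memory sizes. All proofs are in the supplementary material.

**The repeated game.** Two players interact in rounds $t=0,1,\dots$. After each round, the game continues with probability $\delta\in(0,1)$. To cooperate means to pay $c$ so that the co-player receives $b$, where $b>c>0$. To defect means to do nothing. Each intended action is independently reversed with probability $\varepsilon\in[0,1/2]$, and players observe the implemented actions.

A strategy may depend on the whole history of the current game. It may also use private randomization, drawn afresh for each game. A strategy is *nice* if it is never the first to defect. Without errors, these are exactly the strategies that cooperate fully with themselves. Two examples matter below. GRIM intends to cooperate as long as neither player has defected. GTFT with generosity $q$ cooperates in the first round and after the co-player's cooperation, and it cooperates with probability $q$ after the co-player's defection.

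**Payoff memory.** An individual remembers the last $m$ rounds of each of $n$ independent games. We call these $m$ rounds the game's *window*. As in Ref. [8], comparisons take place only if the remembered games are long enough to fill their windows. The first round $\sigma$ of a window is then independent of the players' actions, and

$$\mathbb P(\sigma=s)=(1-\delta)\delta^s,\qquad s=0,1,\dots$$

Let $d_t$ and $d'_t$ indicate a defection in round $t$ by the focal player and by the co-player. Relative to mutual cooperation, the focal player's *surplus* in the window is

$$X=\sum_{t=\sigma}^{\sigma+m-1}(c\,d_t-b\,d'_t). \tag{1}$$

A player with surpluses $X_1,\dots,X_n$ remembers the average payoff $b-c+(X_1+\dots+X_n)/(mn)$.

**Imitation and stability.** A learner adopts a role model's strategy with probability $1/(1+e^{-\beta x})$, where $x$ is the role model's lead in remembered payoff [9]. Consider a single mutant in an infinite resident population. Let $X_1,\dots,X_n$ be the mutant's surpluses against residents. Let $Y_1,\dots,Y_n$ be a resident's surpluses against other residents. The probability that the resident imitates the mutant, minus the probability of the reverse, is

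$$A_n=\mathbb E\,\Psi\Big(\sum_{i=1}^n X_i-\sum_{i=1}^n Y_i\Big),\qquad \Psi(x)=\tanh\frac{\beta x}{2mn}. \tag{2}$$

We call $A_n$ the mutant's *advantage*. *Strong selection* means $\beta=\infty$, in which case $\Psi$ is the sign function, with $\operatorname{sgn}0=0$. The resident is *stable* if no mutant has a positive advantage. We allow equality because, without errors, any two nice strategies are neutral.

## 3 Results

**Occasional deviations.** We begin with strong selection and no errors. In a population with a nice strategy, every resident remembers exactly $b-c$. Now take a mutant that deviates in only a small fraction of its games. If its memory contains a deviation at all, it usually contains only one. Averaging over $n$ games shrinks the resulting payoff difference but preserves its sign. Hence a nice strategy that is unstable when one game is remembered is unstable when any number of games is remembered.

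The effect does not fade with $n$. A mutant with advantage $a>0$ for $n=1$ yields a mutant with advantage at least $a^2/6$ for every $n$.

**Feasibility of full cooperation.** This observation gives necessary conditions for stability. To show that they are sufficient, we must also control mutants that deviate in many remembered games. Let $r=c/(b-c)$ and $K=\lceil r\rceil$. Thus $K$ is the number of rounds of mutual defection needed to cancel the gain from one unilateral defection.

**Result 1.** *Let $\beta=\infty$ and $\varepsilon=0$.*

*(a) If $b>2c$, then for every $m$ and $n$, a stable nice strategy exists if and only if $\delta\ge1/2$.*

*(b) For all $b>c$, $m$ and $n$, a stable nice strategy exists only if*

$$\delta^{\min(m,\lceil r\rceil)}+\delta^{\min(m,\lfloor r\rfloor+1)}\ge1. \tag{3}$$

*For $n=1$, this condition is also sufficient.*

*(c) If $m\ge K$, then for every $n$, the condition $\delta^K\ge1/2$ is necessary and the condition $\delta^{K+1/2}\ge1/2$ is sufficient for a stable nice strategy to exist.*

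*Under each of the sufficient conditions, GRIM is stable.*

For $b>2c$, the threshold of one half that Ref. [8] found for a single remembered payoff thus persists at all memory sizes. For smaller benefits, memory can even be harmful. For example, let $b/c=1.4$ and $n=1$. The critical continuation probability is $0.5$ for $m=1$, about $0.707$ for $m=2$, and about $0.794$ for all $m\ge3$. The classical value is about $0.714$.

**The limits of generosity.** Against GTFT, each defection is a bet. With probability $q$ it is forgiven, and the defector gains $c$. Otherwise it is answered, and the defector loses $b-c$ overall. Let $W_k$ be the total gain from $k$ such bets. In long games, the classical condition says that the bet has no positive expected value.

With remembered payoffs, a mutant can instead bet until it is ahead and then stop. The relevant quantity is therefore the probability $f(q)$ that $W_k>0$ for some $k$. We define $q^*$ by $f(q^*)=1/2$. Equivalently, $q^*$ is the unique solution of

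$$\sum_{k=1}^\infty\frac1k\,\mathbb P\Big(\mathrm{Bin}(k,q)>k\big(1-\tfrac cb\big)\Big)=\log2. \tag{4}$$

It satisfies $0<q^*<\min(1/2,\,1-c/b)$. In two families of games it has a closed form,

$$q^*=\frac{2^{b/c-1}-1}{2^{b/c}-1}\quad\text{if }\frac bc\text{ is an integer},\qquad q^*=\frac{b-c}{b+c}\quad\text{if }\frac{c}{b-c}\text{ is an integer}. \tag{5}$$

To state the result, let $M=1+\delta+\dots+\delta^{m-1}$. This quantity is large exactly when $m$ is large and $\delta$ is close to one.

**Result 2.** *Let $\beta=\infty$ and $\varepsilon=0$.*

*(a) For every $m$ and $n$, GTFT is stable only if*

$$q\le\frac{\delta M-1}{(1+\delta)M-1}. \tag{6}$$

*The right side increases to $(m-1)/(2m-1)$ as $\delta\to1$. The condition is also sufficient if $b\ge2mc$, or if $n=1$ and $b>mc$.*

*(b) Fix $b>c$ and $q\ne q^*$. There is an $M_0$ such that, for $M\ge M_0$ and all $n$, GTFT is stable if and only if $q<q^*$. The supremum of the stable values of $q$ converges to $q^*$ as $M\to\infty$, uniformly in $n$.*

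Table 1 compares these thresholds with those for ALLD. For $m\le2$, the necessity of (6) holds already for reactive mutants, which form the main strategy space of Ref. [8].

| Rounds $m$ | Games $n$ | Against ALLD [8] | Against all mutants |
|---|---|---|---|
| 1 | 2 | 0.707 | no stable $q$ |
| 2 | 1 | 0.707 | 1/3 |
| 2 | 2 | not derived | 1/3 |
| 5 | any | not derived | 4/9 |
| $\to\infty$ | any | not derived | 511/1023 |

**Table 1: Maximum generosity under strong selection.** Parameters are $b/c=10$, $\varepsilon=0$ and $\delta\to1$. With expected payoffs, the maximum is $0.9$.

**The memory required in the presence of noise.** So far, an arbitrarily small lead decides a comparison. This changes when selection is finite, or when the residents' own payoffs fluctuate. Let $\rho$ be the probability that the window of a game between two residents contains a defection. We read $1/0$ as $\infty$.

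**Result 3.** *Let $\beta\in(0,\infty]$.*

*(a) For all parameters, every stable strategy, nice or not, satisfies*

$$(4n+2)\,\rho+e^{-\beta c/(mn)}\ \ge\ 1-2\delta. \tag{7}$$

*(b) Let $\delta>c/b$. There are $\varepsilon_0,C>0$, depending only on $b,c,\delta,m$, such that GRIM is stable whenever $\varepsilon\le\varepsilon_0$ and*

$$n\ge C\min(\beta,1/\varepsilon). \tag{8}$$

*For GRIM, $\rho\le2\varepsilon\big(m+\delta/(1-\delta)\big)$. Similarly, if $\varepsilon=0$ and $q<1-c/(\delta b)$, then GTFT is stable for $n\ge C'\beta$, where $C'$ also depends on $q$.*

For fixed $m$ and $c/b<\delta<1/2$, the two parts match. Suppose a stable population has $\rho=O(\varepsilon)$. One of the two terms on the left of (7) must be at least $(1-2\delta)/2$. This forces $n$ to be at least a constant multiple of $\min(\beta,1/\varepsilon)$. By (8), a constant multiple also suffices. In this range, and under strong selection, more reliable players therefore need more memory.

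## 4 Discussion

It is well known that imitation based on realized payoffs need not follow expected payoffs. Proportional imitation does follow them [10], whereas imitating the better realization gives an ordinal dynamics whose rest points can differ from Nash equilibria [11]. Roos, Carr and Nau [12] showed that such imitation can favor state-dependent risk taking in sequences of lotteries. Our gambling mutant is of this kind, and betting to reach a goal is the classical problem of Dubins and Savage [13]. In our setting, the lottery is created by the resident's forgiveness. Sample size also affects cooperation in the one-shot prisoner's dilemma when individuals test actions themselves [14]. Finally, random payoff evaluation is known to act like weaker selection [15], which is the intuition behind Result 3(b).

The closest work is Ref. [8]. Its conditions concern one mutant and at most two realized payoffs. Our results cover all mutants and arbitrary memory sizes, including the case of two rounds of two games, for which that study derived no condition. Ref. [8] also recovers the classical condition when individuals use their payoff from one whole game. That scenario uses the expected payoff of the game. Result 2(b) shows that long sequences of realized payoffs lead to a different limit.

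Our findings do not conflict with the simulations of Ref. [8], which compare memory sizes at moderate selection and among stochastic strategies. They suggest a reason why memory helps there. Averaging reduces the lead of an occasional deviator, and this matters once the lead is no larger than the noise in the comparison.

Our analysis concerns the advantage of a single mutant in an infinite population. It does not determine long-run cooperation rates in finite populations, where neutral drift matters. Some exact values also remain open. For $b<2c$ and $n>1$ we only bound the critical continuation probability, and the constants in Result 3 are not optimized.

---

# Supplementary material

Section S1 collects the tools we use, and Section S2 proves Results 1–3. Throughout, we generate an infinite sequence of actions for each game and choose its window independently.

## S1 Preliminaries

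**Two classical facts.** Let $(S_j)$ be a random walk with independent, identically distributed steps, and let $T$ be the first $j\ge1$ with $S_j>0$. Sparre Andersen's identity [16, Section XII.7] states that

$$-\log\big(1-\mathbb E[x^T;\,T<\infty]\big)=\sum_{j\ge1}\frac{x^j}{j}\,\mathbb P(S_j>0),\qquad 0\le x<1. \tag{S1}$$

We also use the Berry–Esseen theorem [16, Section XVI.5]. Suppose a sum of independent variables, each bounded by $B$ in absolute value, has variance $s^2$. Then its distribution function differs from the normal one with the same mean and variance by at most an absolute constant times $B/s$.

**Mutants that deviate occasionally.** Let $Y'_1,\dots,Y'_n$ be further independent copies of a resident's surplus.

**Lemma 1.** *If the resident is stable, every mutant's surplus $X$ satisfies*

$$\mathbb E\,\Psi\big(X+Y'_2+\dots+Y'_n-Y_1-\dots-Y_n\big)\le0. \tag{S2}$$

*For a nice resident with $\varepsilon=0$ and $\beta=\infty$, this reads $\mathbb E\operatorname{sgn}X\le0$.*

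*Proof.* Consider the strategy that, in each game, follows the mutant with probability $\eta$ and the resident otherwise. Its advantage is a polynomial in $\eta$. By symmetry it vanishes at $\eta=0$, and its derivative there is $n$ times the left side of (S2). ∎

In the special case of the lemma, suppose $\mathbb E\operatorname{sgn}X=a>0$. Separating one deviation from two or more, the strategy in the proof has advantage at least $n\eta(1-n\eta)a-(n\eta)^2/2$. For $\eta=a/(3n)$ this is at least $a^2/6$, as claimed in the main text.

**Signs of sums.** The next two lemmas control mutants that deviate in several games.

**Lemma 2.** *Suppose $\mathbb P(Z\ge x)\le\mathbb P(Z\le-x)$ for all $x>0$. Then every sum $S$ of independent copies of $Z$ satisfies $\mathbb E\operatorname{sgn}S\le0$.*

*Proof.* The assumption says that $Z$ is stochastically dominated by $-Z$. Hence $S$ is dominated by $-S$, and $\mathbb E\operatorname{sgn}S\le-\mathbb E\operatorname{sgn}S$. ∎

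Let $G$ be geometric, with $\mathbb P(G\ge g)=\delta^g$ for $g=0,1,\dots$. For $a>0$, define

$$z_a(g)=\begin{cases}a-g&\text{if }g<m,\\-m&\text{if }g\ge m.\end{cases}$$

This function is nonincreasing in $g$ and nondecreasing in $a$.

**Lemma 3.** *Let $\delta\ge1/2$, and let $S_j$ be a sum of $j$ independent copies of $z_1(G)$. Then $\mathbb P(S_j>0)\le1/2$ for all $j$ and $m$.*

*Proof.* By monotonicity we may assume $\delta=1/2$. Let $u=\mathbb E[x^T;\,T<\infty]$ as in (S1), and put $v=(u/2)^m$. The walk has integer steps of at most $+1$, so passing upward through $k$ levels has generating function $u^k$. Conditioning on the first step gives

$$u=x\Big(\sum_{g=0}^{m-1}2^{-g-1}u^g+2^{-m}u^{m+1}\Big)=x\Big(\frac{1-v}{2-u}+uv\Big).$$

Multiply by $2-u$ and use $u(2-u)=1-(1-u)^2$. The equation factorizes as

$$1-x=(1-u)^2(1-xv).$$

Taking logarithms and applying (S1),

$$\sum_{j\ge1}\frac{x^j}{j}\big(1-2\,\mathbb P(S_j>0)\big)=-\log(1-xv).$$

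The power series $xv$ has nonnegative coefficients and no constant term. Hence all coefficients on the right are nonnegative. ∎

## S2 Analytical results

### S2.1 Feasibility of full cooperation (Result 1)

**Necessary conditions.** Consider the mutant that cooperates before round $m-1$ and defects from then on. Against a nice resident, it earns $b$ in round $m-1$ and at least zero in every later round. The window ends $\sigma$ rounds after round $m-1$, so $X\ge(b-c)z_r(\sigma)$. Moreover,

$$\mathbb E\operatorname{sgn}z_r(G)=1-\delta^{\min(m,\lceil r\rceil)}-\delta^{\min(m,\lfloor r\rfloor+1)}. \tag{S3}$$

Lemma 1 now gives (3) for every $n$. If $b>2c$, then $r<1$ and (3) reads $\delta\ge1/2$. If $m\ge K$, both exponents are at least $K$, so (3) implies $\delta^K\ge1/2$.

**Bounding an arbitrary mutant.** Let the resident be GRIM, and let $\tau\le\infty$ be the round of the mutant's first defection. If the window ends before $\tau$, then $X=0$.

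Otherwise, put $G'=\sigma+m-1-\tau\ge0$. The mutant earns at most zero in each round after $\tau$, so $X\le(b-c)z_r(G')$. Given $\tau=t$ and $G'\ge0$, the variable $G'$ is distributed as $G+\max(0,m-1-t)$. Thus, conditional on $G'\ge0$, the surplus is stochastically dominated by $(b-c)z_r(G)$.

Conditioning on the set of games with $G'\ge0$, we conclude that GRIM is stable provided that

$$\mathbb E\operatorname{sgn}\big(z_r(G_1)+\dots+z_r(G_j)\big)\le0\qquad\text{for }1\le j\le n, \tag{S4}$$

where the $G_i$ are independent copies of $G$.

**Sufficient conditions.** For $n=1$, condition (S4) is (3), by (S3). This proves (b).

For (a), let $r<1$ and $\delta\ge1/2$. If $\sum_i z_r(G_i)\ge0$, then some $G_i$ is below $m$. Therefore $\sum_i z_1(G_i)>\sum_i z_r(G_i)\ge0$. By Lemma 3 this has probability at most $1/2$, which gives (S4).

For (c), let $m\ge K$ and $\delta^{K+1/2}\ge1/2$. The variable $z_K(G)$ is an integer and at most $K$. For $x=1,\dots,K$,

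$$\mathbb P\big(z_K(G)\ge x\big)=1-\delta^{K+1-x},\qquad \mathbb P\big(z_K(G)\le-x\big)\ge\delta^{K+x}.$$

Since $\delta^{K+1-x}+\delta^{K+x}\ge2\delta^{K+1/2}\ge1$, Lemma 2 applies to $z_K(G)$. As $z_r\le z_K$, condition (S4) follows. ∎

### S2.2 Generosity with a given window (Result 2a)

**A single defection.** Let the mutant defect in round $m-1$ only. If $\sigma=0$, its surplus is $c$. If $1\le\sigma\le m-1$, the surplus is $c$ with probability $q$ and $c-b$ otherwise. If $\sigma=m$, it is $-b$ with probability $1-q$ and zero otherwise. Later windows have surplus zero. Hence $\mathbb E\operatorname{sgn}X=(1-\delta)Q$, where

$$Q=1+(2q-1)(M-1)-(1-q)\delta^m=q\big((1+\delta)M-1\big)-(\delta M-1).$$

Here we used $\delta^m=1-(1-\delta)M$. By Lemma 1, stability requires $Q\le0$, which is (6). The right side of (6) equals

$$\frac12-\frac{1-\delta^m/2}{2M-2+\delta^m},$$

which increases in $\delta$ to $(m-1)/(2m-1)$.

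For $m\le2$, a reactive mutant also works. It cooperates initially and after a defection, and it defects with probability $\eta$ after a cooperation. A single defection in round $t\ge m-1$ yields $\mathbb E\operatorname{sgn}X=\delta^{t-m+1}(1-\delta)Q$. Game lengths have a finite second moment, so two or more defections by the mutant occur in the remembered games with probability $O(\eta^2)$. Summing over $t\ge1$, the advantage is $n\eta\,\delta^{2-m}Q+O(\eta^2)$.

**Sufficiency for one remembered game.** Assume $b>mc$ and $Q\le0$, so that $q<1/2$. The sign of a window's surplus is then $-1$ if the resident defects in it. It is $+1$ if only the mutant defects in it, and $0$ if nobody does.

Take any mutant. Let $A^{(t)}$ be the advantage of the strategy that follows the mutant before round $t$ and cooperates from round $t$ on. Then $A^{(0)}=0$ and $A^{(t)}\to A_1$. It suffices to show $A^{(t+1)}\le A^{(t)}$.

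The two truncated strategies differ only if the mutant defects in round $t$. Condition on such a history, including the resident's action in round $t$. For $e\ge\max(t,m-1)$, let $g_e$ be the sign of the window ending in round $e$ if this defection is omitted. The history determines $g_e$. Adding the defection changes the expected signs as follows.

- For $e=t$, the change is $1$ if $g_e=0$, and zero otherwise.
- For $t<e<t+m$, the change is $0$, $2q-1$ or $2q-2$, according to whether $g_e$ is $-1$, $0$ or $1$.
- For $e=t+m$, the change is $-(1-q)$.

Other windows are unaffected. A positive change occurs only if $t\ge m-1$ and $g_t=0$. In that case $g_e=0$ for all $e\ge t$, and the weighted sum of the changes is $\delta^{t-m+1}(1-\delta)Q\le0$. Thus $A_1\le0$.

**Sufficiency for several games.** If $b\ge2mc$, a negative surplus is at most $mc-b\le-mc$. Hence $X\le mc\operatorname{sgn}X$. We have just shown that $\mathbb E\operatorname{sgn}X\le0$. Lemma 2, applied to $\operatorname{sgn}X$, gives $A_n\le0$ for every $n$. ∎

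### S2.3 Generosity with long windows (Result 2b)

**The critical value.** The walk $W_k$ has steps $c$ with probability $q$ and $c-b$ with probability $1-q$. Let $\Phi(q)=\sum_k\mathbb P(W_k>0)/k$, which is the left side of (4). Letting $x\uparrow1$ in (S1) gives $f(q)=1-e^{-\Phi(q)}$.

On compact subsets of $[0,1-c/b)$, the terms of $\Phi$ decay exponentially and uniformly. Thus $\Phi$ is continuous and strictly increasing on this interval, with $\Phi(0)=0$. It diverges as $q\uparrow1-c/b$, by monotone convergence and the central limit theorem. Hence $q^*$ exists, is unique, and lies in $(0,1-c/b)$. Since $f(q)>q$ for $0<q<1$, we also have $q^*<1/2$.

If $b/c$ is an integer, the walk $W_k/c$ has steps $+1$ and $1-b/c$. Conditioning on the first step gives $f=q+(1-q)f^{b/c}$. Setting $f=1/2$ yields the first formula in (5).

For $q<1-c/b$, consider the first $k\ge1$ with $W_k\ge0$. Let $p_+$ and $p_0$ be the probabilities that the walk is then positive and zero, respectively. Let $p_->0$ be the probability that there is no such $k$. Since $f=p_++p_0f$,

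$$f=\frac{p_+}{1-p_0},\qquad p_--p_+=(1-2f)(1-p_0). \tag{S5}$$

If $r$ is an integer, the walk $W_k/(b-c)$ has steps $+r$ and $-1$. Fix an integer $x\ge0$. By time reversal, the expected number of visits to $-x$ before the walk returns to $[0,\infty)$, counting time zero, equals the probability of ever reaching $-x$. This probability is one. Hence $p_+=rq$ and $p_0=q$. Solving $rq/(1-q)=1/2$ yields the second formula in (5).

**Instability for $q>q^*$.** Choose $\ell$ and $\gamma>0$ such that $\mathbb P(\max_{k\le\ell}W_k>0)\ge1/2+\gamma$. The mutant defects in rounds $m-1,m+1,m+3,\dots$ and observes each response in between. It stops once its total gain is positive, or after $\ell$ defections. In all other rounds it cooperates.

All defections by either player occur in rounds $m-1,\dots,m+2\ell-2$. If $2\ell-1\le\sigma\le m-1$, the window contains all these rounds, and its expected sign is at least $2\gamma$. If $\sigma\ge m+2\ell-1$, the surplus is zero. Fewer than $4\ell$ values of $\sigma$ remain. Therefore

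$$\mathbb E\operatorname{sgn}X\ge(1-\delta)\big(2\gamma(M-2\ell)-4\ell\big),$$

which is positive for large $M$. By Lemma 1, GTFT is then unstable for every $n$. The same $\ell$ and $\gamma$ work for all larger $q$.

**An optimal stopping bound.** From now on let $q<q^*$. By (S5), $\kappa:=p_--p_+$ is positive. Let $N$ be a bounded stopping time, for any filtration in which each step of $W$ is independent of the past. We claim that

$$\mathbb E\operatorname{sgn}W_N\le-\kappa\,\mathbb P(N\ge1). \tag{S6}$$

Let $V\ge0$ be the supremum of the left side over all such stopping times. Condition on $N\ge1$, and distinguish the three events that define $p_+$, $p_0$ and $p_-$. The conditional expected sign is at most $1$ on the first, and it equals $-1$ on the third. On the second, the walk has either stopped at a negative value or starts afresh from zero, so the expected sign is at most $V$. Thus

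$$\mathbb E\operatorname{sgn}W_N\le(-\kappa+p_0V)\,\mathbb P(N\ge1).$$

It follows that $V\le\max(0,-\kappa+p_0V)$. This forces $V=0$ and proves (S6).

The walk has negative drift, so there is a $\theta>0$ with $\chi:=\mathbb E e^{\theta W_1}<1$. Optional stopping for the martingale $\chi^{-k}e^{\theta W_k}$ gives

$$\mathbb E\big[e^{\theta W_N};\,N\ge k\big]\le\chi^k\,\mathbb P(N\ge1)\qquad\text{for }k\ge1. \tag{S7}$$

**The last round of the window.** Take any mutant. Let $N$ be its number of defections in the first $m-1$ rounds of the window, and let $D=d_{\sigma+m-1}$. Generate the resident's responses to the defections from round $\sigma$ on by the successive steps of a fresh walk $W$.

Let the initial $\sigma$-field contain the window's position, the mutant's private randomness and all earlier responses. Whether the mutant makes a further defection depends only on this information and on the steps already used. Hence $N$ is a bounded stopping time. The responses to these $N$ defections lie inside the window, so

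$$X\le\bar X:=W_N+cD.$$

Call the game *active* if $N+D\ge1$, and let $\alpha$ be the probability of this event. The event belongs to the initial $\sigma$-field. In an inactive game, $\bar X=0$. We may assume $\alpha>0$.

The term $cD$ is a gain whose punishment is not remembered. To control it, fix $\ell\ge1$, and call the game *exceptional* if $D=1$ and $N<\ell$. We claim that

$$\mathbb P(\text{exceptional})\le\alpha\,\ell/M. \tag{S8}$$

Fix the infinite sequence of actions. Call a round $t\ge m-1$ *sparse* if the mutant defects in it, but defects fewer than $\ell$ times in the preceding $m-1$ rounds. A game is exceptional exactly if its window ends in a sparse round. Each window contains at most $\ell$ sparse rounds, because otherwise the last of them would not be sparse. An inactive window contains none. A sparse round $t$ belongs to the windows ending in $t,\dots,t+m-1$. Weighting the window that ends in round $e$ by $\delta^e$, we obtain

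$$M\sum_{t\text{ sparse}}\delta^t\le\ell\sum_{e\text{ ends an active window}}\delta^e.$$

Multiplying by $(1-\delta)\delta^{1-m}$ and taking expectations proves (S8).

We now condition on exactly $j\ge1$ of the mutant's $n$ games being active. Let $\bar S_j$ be the sum of their values $\bar X$. It suffices to show that $\mathbb E\operatorname{sgn}\bar S_j\le0$ for all $j$ once $M$ is large.

**Many active games.** Split an active game into three cases: $D=0$; $D=1$ and $N\ge\ell$; and the exceptional case. By (S7) and (S8),

$$\mathbb E\big[e^{\theta\bar X}\mid\text{active}\big]\le\chi+e^{\theta c}\chi^\ell+e^{\theta\ell c}\,\ell/M.$$

If we take first $\ell$ and then $M$ large, the right side is at most $\chi_1:=(1+\chi)/2$. Choose $j_0$ with $\chi_1^{j_0}\le1/2$. For $j\ge j_0$, Markov's inequality gives $\mathbb P(\bar S_j\ge0)\le1/2$, as required.

**Few active games.** Let $j<j_0$. Concatenate the $j$ stopped walks. The result is a single walk $W$ with the same step distribution, stopped at the bounded stopping time $N'=N_1+\dots+N_j$. We have $\bar S_j=W_{N'}+c\sum_iD_i$.

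If $N'=0$, every active game is exceptional. Thus (S6) and (S8) give $\mathbb E\operatorname{sgn}W_{N'}\le-\kappa(1-\ell/M)$.

The sign of $\bar S_j$ can exceed the sign of $W_{N'}$ only if some $D_i=1$ and $W_{N'}\ge-jc$. In that case, either some game is exceptional or $N'\ge\ell$. By (S7) and (S8),

$$\mathbb E\operatorname{sgn}\bar S_j\le-\kappa(1-\ell/M)+2j_0\ell/M+2e^{\theta j_0c}\chi^\ell.$$

Again, this is negative if first $\ell$ and then $M$ is large. These choices depend only on $b$, $c$ and $q$. Hence GTFT is stable for all $n$ once $M$ is large. Together with the uniform instability above $q^*$, this also proves the convergence of the supremum. ∎

### S2.4 Errors and finite selection (Result 3)

**The lower bound.** Consider a stable resident. Let the mutant follow the resident's strategy before round $m-1$ and intend to defect in that round.

In a game between residents, with probability at least $1-\delta-\rho$ we have $\sigma=0$ and nobody defects in the window. The mutant's defection fails with probability $\varepsilon$. Moreover $\varepsilon\le\rho$, because every player defects with probability at least $\varepsilon$ in every round. Coupling the two games gives $\mathbb P(X=c)\ge1-\delta-2\rho$.

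Each of the other $2n-1$ summands in (S2) is nonzero with probability at most $\rho$. The argument of $\Psi$ therefore equals $c$ with some probability $p\ge1-\delta-(2n+1)\rho$. Since $\Psi\ge-1$, Lemma 1 gives $p\,\Psi(c)\le1-p$. This is equivalent to $2p\le1+e^{-\beta c/(mn)}$, and (7) follows.

**Notation for the upper bound.** Let the resident be GRIM, and let $\delta>c/b$. Below, $C$ and $\kappa$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on $b,c,\delta,m$.

Let $\mu$ and $\nu$ be the distributions of $X$ and $Y$. Both are supported on the finite set $\mathcal X=\{ic-jb:0\le i,j\le m\}$. Put $\Delta=\sum_x|\mu(x)-\nu(x)|$.

Between two GRIM players, a defection in the window requires an error by round $\sigma+m-1$. Hence $\rho\le2\varepsilon\,\mathbb E(\sigma+m)$, which is the stated bound. Next, suppose that $\sigma=0$ and that the only error in the window occurs in its last round. Then $Y=c$ or $Y=-b$, depending on who errs. For small $\varepsilon$ we therefore have

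$$\nu(0)\ge1-C\varepsilon\ge\tfrac12,\qquad\nu(c)\ge\kappa\varepsilon,\qquad\nu(-b)\ge\kappa\varepsilon. \tag{S9}$$

**Deviations lower the mean in proportion to their size.** We show that, for small $\varepsilon$, every mutant satisfies

$$\mathbb EY-\mathbb EX\ge\kappa\Delta. \tag{S10}$$

Round $t$ lies in the window with probability $w_t=\delta^{\max(0,t-m+1)}-\delta^{t+1}$. These weights satisfy

$$w_{t+1}\ge\delta w_t,\qquad\mathbb P(\sigma+m-1\ge t)\le\frac{w_t}{1-\delta},$$

and $\mathbb EX=\sum_tw_t\,\mathbb E(cd_t-bd'_t)$.

Consider a single deviation from GRIM in round $t$, followed by a return to GRIM. If somebody has defected before, the deviation lowers the expected surplus by $(1-2\varepsilon)cw_t$.

If nobody has, it gains this amount immediately. But it lowers the probability of mutual cooperation in round $t$ by $(1-\varepsilon)(1-2\varepsilon)$. Mutual cooperation in round $t$ raises the expected later surplus by

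$$(1-2\varepsilon)(b-c)\sum_{i\ge0}w_{t+1+i}(1-\varepsilon)^{2i}.$$

The net loss is therefore at least

$$(1-2\varepsilon)\,w_t\left[\frac{(1-\varepsilon)(1-2\varepsilon)(b-c)\delta}{1-\delta(1-\varepsilon)^2}-c\right].$$

At $\varepsilon=0$ the bracket equals $(\delta b-c)/(1-\delta)>0$. For small $\varepsilon$, every single deviation in round $t$ thus loses at least $\kappa w_t$.

Let $\tau$ be the first round in which the mutant's intended action differs from GRIM's, and put $w_\infty=0$. Telescope over the strategies that follow the mutant before round $t$ and GRIM afterwards. Because $\sum_t w_t<\infty$, this gives $\mathbb EY-\mathbb EX\ge\kappa\,\mathbb Ew_\tau$. On the other hand, couple the two games by using the same errors and the same window. Then $X=Y$ unless $\sigma+m-1\ge\tau$. Hence $\Delta\le2\,\mathbb Ew_\tau/(1-\delta)$, and (S10) follows.

**Mutants far from the resident.** Put $h=mn/\beta$, and let $\Lambda$ be an independent standard logistic variable. Then $\Psi(x)=\mathbb E\operatorname{sgn}(x+h\Lambda)$. Define

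$$\lambda=n\varepsilon+h^2.$$

Condition (8) makes $\lambda$ as large as we wish if its constant is large. It thus suffices to prove $A_n\le0$ for large $\lambda$, uniformly over mutants.

By (S9), $\mathbb EY^2\le C\varepsilon$ and $\mathbb EX^2\le C(\varepsilon+\Delta)$. The variable $\sum_iX_i-\sum_iY_i+h\Lambda$ therefore has variance at most $C(\lambda+n\Delta)$. By (S10), its mean is at most $-\kappa n\Delta$.

If $\lambda\ge1$ and $n\Delta\ge R\sqrt\lambda$, Chebyshev's inequality shows that this variable is nonnegative with probability at most $C(R^{-2}+R^{-1})$. Fix $R$ so that this bound is at most $1/2$. Then $A_n\le0$ for these mutants.

**Mutants close to the resident.** Now let $n\Delta<R\sqrt\lambda$. We exchange the mutant's games one at a time. Define

$$Z_i=\sum_{k<i}X_k+\sum_{k>i}Y'_k-\sum_{k=1}^nY_k,\qquad F_i(x)=\mathbb E\,\Psi(x+Z_i).$$

By telescoping and symmetry,

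$$A_n=\sum_{i=1}^n\sum_{x\in\mathcal X}\big(\mu(x)-\nu(x)\big)\big(F_i(x)-F_i(0)\big). \tag{S11}$$

We show below that, uniformly in $i$ and $x\in\mathcal X$,

$$F_i(x)-F_i(0)=\gamma_i\,x+O(\lambda^{-3/4}),\qquad\text{with }\gamma_i\ge\kappa\lambda^{-1/2}. \tag{S12}$$

By (S10), each inner sum in (S11) is then at most $\Delta(-\kappa\lambda^{-1/2}+C\lambda^{-3/4})$. This is nonpositive for large $\lambda$, which proves that GRIM is stable.

To prove (S12), note that $|\mathbb EX-\mathbb EY|\le C\Delta$. Hence $\mathbb EZ_i=O(\sqrt\lambda)$ and $\operatorname{Var}Z_i=O(\lambda)$. We distinguish which source of noise dominates.

*Case 1: $h^2\ge\lambda/2$.* Here $F_i(x)=\mathbb E\tanh\big((x+Z_i)/(2h)\big)$, so $|F_i''|\le C/\lambda$. Since $\mathbb EZ_i^2=O(h^2)$, we have $|Z_i|\le Ch$ with probability at least $1/2$. Thus $F_i'(0)\ge\kappa\lambda^{-1/2}$, and Taylor's formula gives (S12).

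*Case 2: $n\varepsilon\ge\lambda/2$.* We combine a smoothness estimate with the normal approximation, a standard route to local limit theorems [17]. Let $D_k(x)$ be the $\ell^1$ distance between the distribution of $Y_1+\dots+Y_k$ and its translate by $x$.

First take $x\in\{c,-b\}$. By (S9), we can generate each summand so that, with probability $2\kappa\varepsilon$, it is a fair coin on $\{0,x\}$. Let $J$ be the number of such coins. Given $J$ and the other summands, the $\ell^1$ distance is twice the largest probability of $\mathrm{Bin}(J,1/2)$. It is hence at most $2/\sqrt{J+1}$. Since $\mathbb E(J+1)^{-1}\le1/(2\kappa\varepsilon k)$, we get $D_k(x)\le C/\sqrt{k\varepsilon}$. The triangle inequality extends this bound to all $x\in\mathcal X$.

Put $H(y)=\mathbb E\operatorname{sgn}(y+Z_i)$. Split the sum $Y_1+\dots+Y_n$ in $Z_i$ into two halves, and apply one difference to each half. For all real $y$ and all $x\in\mathcal X$, this gives

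$$|H(y+2x)-2H(y+x)+H(y)|\le D_{\lfloor n/2\rfloor}(x)\,D_{\lceil n/2\rceil}(x)\le C/\lambda.$$

Consequently, for every integer $L\ge1$,

$$H(y+Lx)-H(y)=L\big(H(y+x)-H(y)\big)+O(L^2/\lambda). \tag{S13}$$

By (S9), $\operatorname{Var}Y\ge\kappa\varepsilon$, so $s^2:=\operatorname{Var}Z_i$ lies between $\kappa\lambda$ and $C\lambda$. Let $\phi$ be the standard normal density, and put $g(y)=(2/s)\,\phi\big((y+\mathbb EZ_i)/s\big)$. The Berry–Esseen theorem and Taylor's formula give, uniformly in $y$,

$$H(y+Lx)-H(y)=g(y)\,Lx+O\big(L^2/\lambda+\lambda^{-1/2}\big). \tag{S14}$$

Comparing (S13) and (S14) for $L=\lceil\lambda^{1/4}\rceil$, we obtain

$$H(y+x)-H(y)=g(y)\,x+O(\lambda^{-3/4}).$$

Now average over $y=h\Lambda$. This yields the expansion in (S12) with $\gamma_i=\mathbb E\,g(h\Lambda)$. Both $h$ and $|\mathbb EZ_i|$ are $O(s)$, so $\gamma_i\ge\kappa\lambda^{-1/2}$.

**Generous Tit-for-Tat.** Finally, let the resident be GTFT with $\varepsilon=0$ and $q<1-c/(\delta b)$. Then $Y=0$. If $\tau$ is the round of the mutant's first defection,

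$$\mathbb EX=\sum_t\mathbb Ed_t\,\big(cw_t-(1-q)bw_{t+1}\big)\le-\big(\delta(1-q)b-c\big)\,\mathbb Ew_\tau.$$

The same coupling as before gives (S10), with a constant that also depends on $q$. The remaining argument applies with $\lambda=h^2$, and only Case 1 occurs. ∎
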